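# Minimax Regret of Gaussian Process Bandits with Squared Exponential Kernel on Every Compact Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of frequentist Gaussian process (GP) bandits with the squared exponential (SE) kernel on an arbitrary compact domain in $\mathbb R^d$. On every fixed infinite domain it is $\Theta(\sqrt{T\gamma_T/\ln T})$, where $T$ is the horizon and $\gamma_T$ is the maximum information gain. In non-asymptotic form, the leading terms of the upper and lower bounds differ by $O(\sqrt{d\ln(2d)})$, uniformly in the domain, lengthscale and horizon.

We then identify the manifolds that behave like the hypersphere, for which Iwazaki (2026) proved a lower bound. An $m$-dimensional manifold has regret $\Theta(\sqrt{T(\ln T/\ln\ln T)^m})$ if and only if it lies in an $m$-dimensional algebraic set. Every other $m$-manifold is strictly harder. The $\ln\ln T$ factor can disappear on an analytic curve, and an arbitrarily small smooth deformation can raise the exponent from $m$ to $d$.

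## 1. Introduction

In the frequentist GP bandit problem, a learner uses noisy evaluations to maximize a function of bounded norm in a reproducing kernel Hilbert space (RKHS). For the SE kernel, the optimal regret is $\sqrt T$ times a polylogarithmic factor whose degree grows with the dimension. This factor carries essentially all of the difficulty of the problem. Write
$$\Lambda_T=\frac{\ln T}{\ln\ln T}.$$

Iwazaki (2026) proved an $\Omega(\sqrt{T\Lambda_T^m})$ lower bound on the hypersphere $\mathbb S^m$, conjectured that its $\ln\ln T$ factor is unavoidable, and asked about general compact domains. Ma and Scarlett (2026) have since proved an $\Omega(\sqrt{T\gamma_T/\ln T})$ lower bound for general kernels and domains.

Two questions remain. First, is this bound attained for the SE kernel? Even on the cube, the upper bound of Ma and Scarlett is larger by $\sqrt{\ln T}$. Second, which property of the domain sets the rate? The cube and the sphere suggest that it is the intrinsic dimension. We show that the bound is attained on every domain, and that the cube and the sphere share their rate because they are algebraic.

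**Contributions.**

- We give an algorithm whose regret matches the lower bound on every compact domain, with no regularity assumption (Theorems 3.1 and 3.2). The ratio of the leading terms is $O(\sqrt{d\ln(2d)})$, and a ratio of order $\sqrt d$ is necessary.
- We prove that an $m$-manifold has regret $\Theta(\sqrt{T\Lambda_T^m})$ exactly when it is algebraic (Theorem 3.3). In particular, Iwazaki's bound is sharp. Theorem 3.4 shows how much harder other domains can be. Table 1 collects the rates.
- The main tool is a bound on the approximate dimension of tensor powers of the SE feature map (Lemma 4.1). It implies that a large set of actions contains many near-duplicates, which can be compared cheaply.

| Domain in $\mathbb R^d$ | Order of $(\text{minimax regret})^2/T$ |
|---|---|
| Any infinite compact set | $\Theta(\gamma_T/\ln T)$ |
| Algebraic $m$-manifold, such as a sphere or cube | $\Theta(\Lambda_T^m)$ |
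| Any other $C^1$ $m$-manifold | $\omega(\Lambda_T^m)$ |
| Real-analytic $m$-manifold | $O((\ln T)^m)$, attained for $m=1$ |
| A dense family of $C^\infty$ $m$-manifolds | $\Theta(\Lambda_T^d)$ |
| Non-pluripolar set, possibly of dimension zero | $\Theta(\Lambda_T^d)$ |

*Table 1: Rates proved in this paper.*

**Limitations.** The bounds concern expected regret, with the horizon and problem parameters known. The algorithm starts from a grid of size exponential in $d$, and its constants are not optimized. The rates in Table 1 are asymptotic, with constants that depend on the domain.

### 1.1 Related Works

**Regret Lower Bounds.** Scarlett et al. (2017) proved $\Omega(\sqrt{T(\ln T)^{d/2}})$ on the cube, and Iwazaki (2026) doubled the exponent on the sphere. Ma and Scarlett (2026) obtained a lower bound in terms of an effective dimension for general kernels. The lower half of Theorem 3.1 is a simple-regret variant of their result. The upper half is the new part.

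**Regret Upper Bounds.** Several algorithms achieve $\tilde O(\sqrt{T\gamma_T})$ regret (Valko et al., 2013; Camilleri et al., 2021; Li and Scarlett, 2022). For finitely many unrelated arms, logarithmic factors are removed by MOSS (Audibert and Bubeck, 2009) and by median elimination (Even-Dar et al., 2006). We use MOSS as a subroutine, and take from median elimination the idea of preserving only an approximately best action. Our packing lemma adapts the entrywise-power rank argument of Alon (2009).

**Geometry of the Domain.** Janz et al. (2026) determined the effective dimension and information gain on sets with nonempty interior. Altschuler and Parrilo (2023) bounded the approximate rank of kernels on algebraic varieties by Hilbert functions, as we do in Lemma C.1(a).

The link between widths of analytic function classes and pluripolarity is classical (see Eroshkin, 2007; Bandtlow and Nivoche, 2019). Non-pluripolar smooth curves were discovered by Diederich and Fornæss (1982). Theorem 3.3 is in the spirit of the characterizations of algebraicity through polynomial inequalities by Sadullaev (1982) and Bos et al. (1995), although its proof does not use them.

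## 2. Preliminaries

### 2.1 Problem Description

Let $\mathcal X\subset\mathbb R^d$ be nonempty and compact, and let $k(x,y)=\exp(-\|x-y\|^2/\theta)$. The unknown function $f$ has RKHS norm at most $B$. At step $t$, the learner chooses $x_t\in\mathcal X$ and observes $f(x_t)+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables. After $T$ steps it reports a point $\hat x_T$.

Put $f^*=\max_{\mathcal X}f$ and $\Delta(x)=f^*-f(x)\in[0,2B]$. The minimax cumulative and simple regrets are
$$R_T^*=\inf\sup_f\mathbb E\sum_{t\le T}\Delta(x_t),\qquad r_T^*=\inf\sup_f\mathbb E\,\Delta(\hat x_T),$$
with infima over randomized algorithms. Reporting a uniformly chosen query shows that $Tr_T^*\le R_T^*$.

### 2.2 Feature Map and Complexity Measures

By dilating $\mathcal X$, we may assume $\theta=2$. Then $k(x,y)=\langle\phi(x),\phi(y)\rangle$ for the unit vectors
$$\phi(x)=e^{-\|x\|^2/2}\big(x^\alpha/\sqrt{\alpha!}\big)_{\alpha\in\mathbb N^d}\in H:=\ell^2(\mathbb N^d).$$
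The admissible rewards are the functions $\langle a,\phi(\cdot)\rangle$ with $\|a\|\le B$.

For a finite measure $\mu$ on $\mathcal X$, let $M_\mu=\int\phi(x)\phi(x)^\top\mu(dx)$. The *maximum effective dimension* is
$$\mathcal D(u)=\sup_{\mu(\mathcal X)\le u}\operatorname{tr}M_\mu(I+M_\mu)^{-1}.$$
We set $u_T=TB^2/\sigma^2$ and $D_T=\mathcal D(u_T)$. The function $\mathcal D$ is nondecreasing, and
$$\mathcal D(u)\le u,\qquad \mathcal D(cu)\le c\,\mathcal D(u)\quad(c\ge1).\tag{1}$$

For a fixed $\lambda>0$, the *maximum information gain* is $\gamma_T=\frac12\max\ln\det(I+\lambda^{-2}K_T)$. The maximum is over kernel matrices $K_T$ of $T$ points of $\mathcal X$, with repetitions allowed.

Finally, let $N(v)$ be the least dimension of a subspace $V\subset H$ such that $\operatorname{dist}(\phi(x),V)^2\le v$ for all $x\in\mathcal X$. Splitting the trace between $V$ and $V^\perp$, as in Janz et al. (2026), gives
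$$\mathcal D(u)\le N(v)+uv.\tag{2}$$

### 2.3 Summary of Known Results Used in the Proofs

For a polynomial $p$, let $\|p\|_K$ be its supremum norm on $K$. Let $|p|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

- **MOSS** (Lattimore and Szepesvári, 2020, Theorem 9.1). On at most $D$ arms with gaps at most $2B$, MOSS with horizon $n$ has expected regret at most $39\sigma\sqrt{Dn}+2BD$.
- **Hilbert function** (Cox et al., 2015, Chapter 9). Let $h(n)$ be the dimension of the space of polynomials of degree at most $n$ restricted to $\mathcal X$. Then $h(n)=\Theta(n^z)$, where $z$ is the dimension of the smallest real algebraic set containing $\mathcal X$.
- **Non-pluripolar sets** (Klimek, 1991, Chapter 5). A compact set $K\subset\mathbb R^d$ is non-pluripolar in $\mathbb C^d$ if and only if, for some $C$,
$$|p|_1\le C^{\deg p}\|p\|_K\quad\text{for all polynomials }p.\tag{3}$$
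 Examples are sets of positive Lebesgue measure and products of $d$ sets of positive logarithmic capacity. Such a product can have Hausdorff dimension zero.
- **Bernstein–Walsh inequality** (Ransford, 1995, Chapter 5). If a compact set $E\subset\mathbb C$ has Green function $g_E$ with pole at infinity, then $|q|\le\|q\|_E\,e^{(\deg q)g_E}$ for every polynomial $q$. For a nonconstant polynomial $P$, $g_{P^{-1}(E)}=(g_E\circ P)/\deg P$.

## 3. Minimax Regret for SE Kernel on Compact Domains

The following theorems are proved in Appendices B–D.

**Theorem 3.1 (Uniform bounds).** *There is an absolute constant $C$ such that, for all $d,\mathcal X,\theta,B,\sigma,T$ with $D_T\ge48$,*
$$\frac{\sigma}{14}\sqrt{TD_T}\ \le\ Tr_T^*\ \le\ R_T^*\ \le\ C\sigma\sqrt{d\ln(2d)\,TD_T}+CBD_T\ln\frac{u_T}{D_T}.$$
*The upper bound needs only $D_T\ge1$. Its last term can be omitted when $B\le\sigma$.*

In the remaining theorems, $T\to\infty$ and all other parameters, including the domain, are fixed.

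**Theorem 3.2 (Exact order on every domain).** *If $\mathcal X$ is infinite, then $R_T^*$ and $Tr_T^*$ are both $\Theta(\sqrt{T\gamma_T/\ln T})$.*

**Theorem 3.3 (The hypersphere rate characterizes algebraic manifolds).** *Let $\mathcal X$ be the closure of a bounded $C^1$ submanifold of $\mathbb R^d$ of dimension $m\ge1$. If $\mathcal X$ lies in a real algebraic set of dimension $m$, then $R_T^*=\Theta(\sqrt{T\Lambda_T^m})$. Otherwise, $R_T^*/\sqrt{T\Lambda_T^m}\to\infty$.*

The first case includes spheres, cubes, simplices and rotation groups. The second includes the graph of $e^x$ over an interval and an arc of a helix.

**Theorem 3.4 (Rates beyond algebraic manifolds).**

*(a) If $\mathcal X$ is non-pluripolar, then $R_T^*=\Theta(\sqrt{T\Lambda_T^d})$.*

*(b) Let $\mathcal M\subset\mathbb R^d$ be a compact $C^\infty$ submanifold of positive dimension, and let $r\ge1$. There are $C^\infty$ embeddings of $\mathcal M$, arbitrarily $C^r$-close to the inclusion, whose images have $R_T^*=\Theta(\sqrt{T\Lambda_T^d})$.*

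*(c) If $\mathcal X$ lies in a real-analytic $m$-dimensional submanifold, then $R_T^*=O(\sqrt{T(\ln T)^m})$. Some real-analytic arc in $\mathbb R^2$ has $R_T^*=\Theta(\sqrt{T\ln T})$.*

**Remark 3.5 (A factor $\sqrt d$ is necessary in Theorem 3.1).** Take $B=\sigma=1$, $\theta=2$, and the sphere of radius $\rho=T^{-1/3}$ about the origin. By (2) and Lemma C.1(a) with $n=1$, we have $D_T\le d+2$. Every reward $x\mapsto\langle a,x/\rho\rangle$ with $\|a\|\le\rho/2$ is admissible. Linear bandits on the unit ball incur regret at least $d\sqrt T/(16\sqrt3)$ for some $a$ with $\|a\|=d/\sqrt{48T}$ (Lattimore and Szepesvári, 2020, Theorem 24.2). Hence $R_T^*\ge c\sqrt{dTD_T}$ for large $T$, with $c>0$ absolute.

## 4. Proof Overview

Standard elimination estimates every surviving action to a common accuracy, and a union bound over those actions costs a logarithm. We avoid this cost by keeping the number of survivors in the long final phases proportional to $D_T$. The lemmas of this section are proved in Appendix A.

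### 4.1 Tensor Powers of the Feature Map

Define $N_s(v)$ in the same way as $N(v)$, using the vectors $\phi(x)^{\otimes s}\in H^{\otimes s}$.

**Lemma 4.1 (Tensor power inequality).** *For every $v>0$ and integer $s\ge2$,*
$$N(2s^{d/2}v^s)\le N_s(2v^s)\le2s^{d+1}N(v).$$

For a general feature map, the dimension of the $s$-th tensor power can grow like the $s$-th power of the original dimension. Here it is only multiplied by a polynomial in $s$, whatever the domain.

### 4.2 Construction and Properties of the Design

For $v>0$ and finite $S\subset\mathcal X$, define
$$\Sigma_S=\Big(I+v^{-1}\sum_{y\in S}\phi(y)\phi(y)^\top\Big)^{-1},\qquad \psi_S(x)=v^{-1/2}\Sigma_S^{1/2}\phi(x),$$
and let $G_S(x,y)=\langle\psi_S(x),\psi_S(y)\rangle$. Thus $vG_S$ is the GP posterior covariance after observing $S$ with noise variance $v$.

**Lemma 4.2 (Design).** *Let $D\ge\mathcal D(u)$ and $v\ge4D/u$. Every nonempty finite $A\subset\mathcal X$ has a subset $S$ with $|S|\le3D$ such that*
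$$G_S(x,x)\le1\quad(x\in A),\qquad\sum_{x\in A}G_S(x,y)^2\le\frac{2|A|}{D}\quad(y\in A\setminus S).$$
*Moreover, $N(8D/u)\le3D$.*

**Lemma 4.3 (Packing).** *In Lemma 4.2, suppose that $|A|\le QD$ with $Q\ge1$. Let $0<\eta\le1$, and let $P\subset A\setminus S$ satisfy $\|\psi_S(x)-\psi_S(y)\|>\eta$ for all distinct $x,y\in P$. Then*
$$|P|\le1+\frac{48}{\eta}\,s^{d+1}N(v\eta^2/8),\qquad s=1+\big\lceil16\eta^{-2}\ln(32Q\eta^{-4})\big\rceil.$$

This bound is only polylogarithmic in $Q$. A large set therefore splits into few cells of small diameter. Within a cell, reward differences are estimated much more accurately than the rewards themselves.

### 4.3 The Algorithm

Let $D=\lceil D_T\rceil$. If $u_T<16D$, every algorithm has regret at most $2BT\le8\sigma\sqrt{TD}$. We therefore assume $u_T\ge16D$. For $j\ge0$, set
$$v_j=4^{j+1}D/u_T,\qquad\epsilon_j=B\sqrt{v_j},\qquad n_j=\lceil\sigma^2/\epsilon_j^2\rceil,\qquad\eta_j=4^{-j},$$
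$$q_j=2^{j+1}d,\qquad Q_j=q_j^{64d},\qquad\tau_j=\epsilon_j\big(1+2\sqrt{\ln Q_j}\big).$$

Then $v_0\le1/4$. Let $J$ be the largest index with $v_J\le1$. Let $A_J$ be a maximal subset of $\mathcal X$ whose pairwise Euclidean distances exceed $\sqrt{v_0}$. Run the following phases for $j=J,J-1,\dots,0$, stopping once $T$ queries have been made.

1. **Estimate.** Obtain $S_j\subset A_j$ from Lemma 4.2 with $u=u_T$ and $v=v_j$. Query each $y\in S_j$ exactly $n_j$ times, and let $o_y$ be the average observation. Put
$$\hat f_j(x)=\sum_{y\in S_j}G_{S_j}(x,y)\,o_y.$$
2. **Compare within cells.** Take a maximal set $P\subset A_j\setminus S_j$ whose pairwise $\psi_{S_j}$-distances exceed $\eta_j$. Assign each point of $A_j\setminus S_j$ to a point of $P$ within distance $\eta_j$. Split each group into as few cells of size at most $Q_j$ as possible, and make each point of $S_j$ a cell. Let $W_j$ contain one maximizer of $\hat f_j$ from each cell.
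3. **Set a benchmark.** Let $F_j$ consist of the $\min(D,|W_j|)$ points of $W_j$ with the largest $\hat f_j$. If $j=0$, run MOSS on $F_0$ with horizon $T$ and finish. Otherwise, run MOSS on $F_j$ for $Dn_j$ steps. Let $b_j$ be its average observation, and let $z_j$ be its query at a uniformly random step.
4. **Eliminate.** Set $A_{j-1}=\{z_j\}\cup\{x\in W_j:\hat f_j(x)\ge b_j-2\tau_j\}$.

**Lemma 4.4 (Number of survivors).** *For every $j$ and every realization of the observations, $|A_j|\le Q_jD$.*

### 4.4 Bounding Regret

In phase $j$, the best surviving reward decreases by $O(4^{-j}\tau_j)$ in expectation, and these losses sum to $O(\tau_0)$. Some poor actions may survive, but Lemma 4.4 makes their expected total excess gap small. The next design gives each of its points the same budget, so it cannot concentrate on them. Each phase then costs $O(4^{-j}T\tau_j+BD)$. Appendix B gives the details.

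## 5. Information Gain on Compact Domains

Lemma 4.1 shows that squaring the target accuracy changes $N$ by at most a constant factor. This forces the three complexity measures to agree.

**Theorem 5.1.** *On every fixed infinite compact domain, $D_T\to\infty$ and*
$$D_T\asymp N(1/T)\asymp\gamma_T/\ln T=O(\Lambda_T^d).$$

The proof is in Appendix C. Multiplying an entry of Table 1 by $\ln T$ therefore gives the corresponding rate for $\gamma_T$. In particular, the bound $\gamma_T=O((\ln T)^{d+1}(\ln\ln T)^{-d})$ of Iwazaki (2026) is already attained on some smooth closed curves in $\mathbb R^d$, for every $d\ge2$.

## 6. Discussion

A smooth constraint of low dimension need not reduce the asymptotic regret of the SE kernel at all. An analytic constraint reduces the exponent to the intrinsic dimension, and only an algebraic one retains the full $\ln\ln T$ saving.

Two questions are left open. One is whether the factor $\sqrt{\ln(2d)}$ in Theorem 3.1 is necessary. The other is which kernels satisfy an analogue of Lemma 4.1. That lemma and the count of the initial grid are the only steps of the upper bound that use the form of the kernel.

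## 7. Conclusion

For the SE kernel, the minimax regret has order $\sqrt{T\gamma_T/\ln T}$ on every infinite compact domain. The lower bound on the hypersphere is exact, and among manifolds of the same dimension its rate is attained precisely by the algebraic ones.

## A. Proofs of Lemmas in Section 4

### A.1 Proof of Lemma 4.1

Let $(e_\alpha)$ be the standard basis of $H$. Define $U:H\to H^{\otimes s}$ by
$$Ue_\beta=\sum_{\alpha_1+\dots+\alpha_s=\beta}\Big(\frac{\beta!}{s^{|\beta|}\alpha_1!\cdots\alpha_s!}\Big)^{1/2}e_{\alpha_1}\otimes\dots\otimes e_{\alpha_s}.$$
By the multinomial theorem, $U$ is an isometry. Comparing coefficients gives $U\phi(\sqrt s\,x)=\phi(x)^{\otimes s}$.

Let $\Pi$ be the orthogonal projection onto a subspace attaining $N(v)$, and let $\Pi^{(i)}$ act as $\Pi$ on the $i$-th tensor factor. In the sum defining $Ue_\beta$, any $s-1$ indices determine the remaining one. Hence only diagonal entries of $\Pi$ contribute to
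$$\langle Ue_\beta,\Pi^{(i)}Ue_\beta\rangle=\sum_{\alpha\le\beta}\Pi_{\alpha\alpha}\binom\beta\alpha(s-1)^{|\beta-\alpha|}s^{-|\beta|}.$$
For each integer $a\ge0$, the negative binomial series gives $\sum_{b\ge a}\binom ba(s-1)^{b-a}s^{-b}=s$. Summing over $\beta$ one coordinate at a time, we get
$$\operatorname{tr}U^*\Pi^{(i)}U=s^dN(v).$$

Put $E=U^*(I-(I-\Pi)^{\otimes s})U$, so that $0\preceq E\preceq I$. The $\Pi^{(i)}$ are commuting projections, so $I-(I-\Pi)^{\otimes s}\preceq\sum_i\Pi^{(i)}$. Thus $\operatorname{tr}E\le s^{d+1}N(v)$. For $x\in\mathcal X$,
$$\langle\phi(\sqrt s\,x),(I-E)\phi(\sqrt s\,x)\rangle=\|(I-\Pi)\phi(x)\|^{2s}\le v^s.$$

Let $V$ be spanned by the eigenvectors of $E$ with eigenvalue at least $1/2$. Then $\dim V\le2\operatorname{tr}E$, and the projection onto $V^\perp$ is at most $2(I-E)$. Every $\phi(x)^{\otimes s}$ is therefore within squared distance $2v^s$ of $UV$. This proves the second inequality.

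As functions of $x-y$, the kernels $k$ and $k^s$ are the characteristic functions of $\mathcal N(0,I)$ and $\mathcal N(0,sI)$. The first density is at most $s^{d/2}$ times the second, so $s^{d/2}k^s-k$ is positive semidefinite. Hence $\phi(x)^{\otimes s}\mapsto\phi(x)$ extends to a linear map of squared norm at most $s^{d/2}$. Applying it to an approximating subspace proves the first inequality. ∎

### A.2 Proof of Lemma 4.2

Let $K_S$ be the kernel matrix of $S$. Adding a point $y\notin S$ multiplies $\det(I+K_S/v)$ by $1+G_S(y,y)$. By the Sherman–Morrison formula,
$$G_{S\cup\{y\}}(x,x)=G_S(x,x)-\frac{G_S(x,y)^2}{1+G_S(y,y)}.\tag{4}$$

Choose $S\subset A$ to maximize $2^{-|S|}\det(I+K_S/v)$. Optimality gives $G_S(x,x)\le1$ for $x\in A\setminus S$. For $x\in S$ it gives $a:=G_{S\setminus\{x\}}(x,x)\ge1$, and so $G_S(x,x)=a/(1+a)\in[1/2,1)$. By (1),
$$\frac{|S|}2\le\sum_{x\in S}G_S(x,x)\le\mathcal D(|S|/v)\le\max\{D,|S|/4\}.$$
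Thus $|S|\le2D$.

While some $y\in A\setminus S$ violates the second required inequality, add it to $S$. By (4), no diagonal entry increases, and $\sum_{x\in A}G_S(x,x)$ falls by more than $|A|/D$. This sum is initially at most $|A|$, so fewer than $D$ points are added.

For the last claim, take $v=4D/u$. The operator $\Sigma_S$ is the identity on $\phi(S)^\perp$, so for $x\in A$,
$$\operatorname{dist}(\phi(x),\operatorname{span}\phi(S))^2\le vG_S(x,x)\le v.$$
Choose $A$ so that every point of $\phi(\mathcal X)$ is within $(\sqrt2-1)\sqrt v$ of $\phi(A)$. Then $N(2v)\le3D$. ∎

### A.3 Proof of Lemma 4.3

Write $\psi=\psi_S$. At most one point of $P$ has $\|\psi(x)\|\le\eta/2$. Remove it if it exists, and call the remaining set $P'$.

Let $g(x,y)$ be the cosine of the angle between $\psi(x)$ and $\psi(y)$, and fix $y\in P'$. By Lemma 4.2,
$$\sum_{x\in P'}g(x,y)^2\le32Q\eta^{-4}.$$
Consider the $x\in P'$ for which $\psi(x)$ is within $\eta/4$ of the line $\mathbb R\psi(y)$. Their projections onto the line lie in an interval of length $2$ and are more than $\eta/2$ apart. There are thus at most $5/\eta$ of them. Every other $x$ has $g(x,y)^2\le1-\eta^2/16$, because $\|\psi(x)\|\le1$. By the choice of $s$,
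$$\sum_{x\in P'}g(x,y)^{2s}\le\frac5\eta+e^{-(s-1)\eta^2/16}\cdot32Q\eta^{-4}\le\frac6\eta.\tag{5}$$

For $x\in P'$, define the unit vector
$$\zeta_x=\Big(\frac{\psi(x)}{\|\psi(x)\|}\Big)^{\otimes s}=\big(v\|\psi(x)\|^2\big)^{-s/2}(\Sigma_S^{1/2})^{\otimes s}\phi(x)^{\otimes s}.$$
Apply Lemma 4.1 at level $v\eta^2/8$, and map the resulting subspace by the contraction $(\Sigma_S^{1/2})^{\otimes s}$. The image has dimension $n\le2s^{d+1}N(v\eta^2/8)$. The squared distance from each $\zeta_x$ to it is at most
$$\frac{2(v\eta^2/8)^s}{(v\eta^2/4)^s}=2^{1-s}\le\frac12.$$

Let $\Pi$ project onto this image, and put $Z=\sum_{x\in P'}\zeta_x\zeta_x^\top$. By Cauchy–Schwarz and (5),
$$|P'|/2\le\operatorname{tr}\Pi Z\le\sqrt{n\operatorname{tr}Z^2}\le\sqrt{6n|P'|/\eta}.$$
Hence $|P'|\le24n/\eta$. ∎

### A.4 Proof of Lemma 4.4

By Lemma 4.2, $N(2v_0)\le3D$. Recall that $2v_0\le1/2$.

**Initial set.** Put $a=\sqrt{v_0/d}$. Since $v_0>4^{-J-1}$, we have $1/a\le q_J$. Each cube of side $a$ contains at most one point of $A_J$. Tiling space by such cubes, with a vertex at a given point of $A_J$, bounds the corresponding row sum of $K_{A_J}$ by
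$$\Big(2\sum_{n\ge0}e^{-n^2a^2/2}\Big)^d\le(2+\sqrt{2\pi}/a)^d\le(5q_J)^d.$$
If $\Pi$ projects onto a subspace attaining $N(2v_0)$, then
$$|A_J|/2\le\sum_{x\in A_J}\|\Pi\phi(x)\|^2\le3D\|K_{A_J}\|\le3D(5q_J)^d.$$
Thus $|A_J|\le q_J^{7d}D\le Q_JD$.

**Induction step.** Let $j\ge1$, assume $|A_j|\le Q_jD$, and write $q=q_j$. We have $q\ge4$ and $\max(d,j)\le q/4$, which imply $q^2\ge6+2j+d\log_2q$. Therefore
$$2q^d(2v_0)^{q^2}\le8q^d2^{-q^2}v_0\le4^{-j}v_0/8=v_j\eta_j^2/8.$$
Lemma 4.1, at level $2v_0$ and with exponent $q^2$, now gives $N(v_j\eta_j^2/8)\le6q^{4d}D$.

The exponent in Lemma 4.3 satisfies $s\le2+q^4(64d+8)\ln q\le2+9q^6\le q^8$. Also $\eta_j^{-1}\le q^2$. Hence $|P|\le1+288q^{20d+2}D$.

The number of cells is at most $|S_j|+|P|+|A_j|/Q_j\le4D+|P|$. Since $A_{j-1}\subset W_j$ and $q\le q_{j-1}^2$,
$$|A_{j-1}|\le q^{27d}D\le q_{j-1}^{54d}D\le Q_{j-1}D.\qquad∎$$

## B. Proof of Theorem 3.1

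### B.1 Upper Bound

Gaps are nonnegative, so it suffices to bound the regret of the procedure run to completion. In this subsection, $C$ denotes absolute constants. We use
$$D\sigma^2/\epsilon_j^2=4^{-j-1}T,\qquad\sum_{j\ge0}4^{-j}\tau_j\le4\tau_0.\tag{6}$$
The second relation holds because $\ln Q_j\le(j+1)\ln Q_0$, and so $\tau_j\le2^j(j+1)\tau_0$.

**Estimation errors.** Condition on the history before phase $j$. This fixes $A_j$, $S_j$, the cells, and a best point $x_j^*$ of $A_j$.

Write $f=\langle a,\phi\rangle$, $\Sigma=\Sigma_{S_j}$ and $\delta_j=\hat f_j-f$. If $\bar\xi_y$ is the average noise at $y$, then
$$\delta_j(x)=\langle\phi(x),\chi\rangle,\qquad\chi=-\Sigma a+v_j^{-1}\Sigma\sum_{y\in S_j}\bar\xi_y\phi(y).$$
Each $\bar\xi_y$ has variance at most $B^2v_j$. For $b\in H$, the Gaussian variable $\langle b,\chi\rangle$ therefore has variance at most
$$B^2\langle\Sigma b,(\Sigma^{-1}-I)\Sigma b\rangle\le B^2\|\Sigma^{1/2}b\|^2.$$
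Its mean has absolute value at most $B\|\Sigma^{1/2}b\|$.

It follows that, for $x\in A_j$, the absolute mean and the standard deviation of $\delta_j(x)$ are at most $\epsilon_j$. For $x,y$ in one cell, those of $\delta_j(x)-\delta_j(y)$ are at most $2\eta_j\epsilon_j$.

For $j\ge1$, let $\bar f_j$ be the average of $f$ over the queries of the MOSS run. The difference $b_j-\bar f_j$ is an average of $Dn_j$ noise variables, so it is a centered Gaussian with variance at most $\epsilon_j^2$. Define
$$Z_j(x)=(|\delta_j(x)|-\tau_j)_+,\qquad Z_j'=(|b_j-\bar f_j|-\tau_j)_+,$$
with $Z_0'=0$. A standard Gaussian $\zeta$ satisfies $\mathbb E(|\zeta|-c)_+\le e^{-c^2/2}$ for $c\ge0$. Each of these variables thus has expectation at most $\epsilon_jQ_j^{-2}$.

Let $w_j\in W_j$ be the point selected from the cell of $x_j^*$. Then
$$0\le f(x_j^*)-f(w_j)\le\delta_j(w_j)-\delta_j(x_j^*).$$
The cell has at most $Q_j$ points. By the Gaussian maximal inequality, the right side has expectation at most $2\eta_j\epsilon_j(1+\sqrt{2\ln Q_j})\le2\eta_j\tau_j$. Collect all errors in
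$$Y_j=f(x_j^*)-f(w_j)+Z_j(x_j^*)+Z_j'+\frac1D\sum_{x\in A_j}Z_j(x).$$
By Lemma 4.4,
$$\mathbb EY_j\le2\eta_j\tau_j+3\epsilon_j/Q_j\le3\cdot4^{-j}\tau_j.\tag{7}$$

**A good action survives.** Let $j\ge1$. If $w_j$ passes the threshold in step 4, then $\Delta(x_{j-1}^*)\le\Delta(x_j^*)+Y_j$. Otherwise $\hat f_j(x_j^*)\le\hat f_j(w_j)<b_j-2\tau_j$, which gives
$$f(x_j^*)\le\bar f_j+Z_j(x_j^*)+Z_j'\le\bar f_j+Y_j.$$
The point $z_j$ always survives, and $f(z_j)$ has conditional mean $\bar f_j$ given everything before its draw. Combining the two cases,
$$\mathbb E\Delta(x_{j-1}^*)\le\mathbb E\Delta(x_j^*)+\mathbb EY_j.$$
Since $\|\phi(x)-\phi(y)\|\le\|x-y\|$, we have $\Delta(x_J^*)\le\epsilon_0$. By (6) and (7),
$$\mathbb E\Delta(x_j^*)\le13\tau_0\qquad(0\le j\le J).\tag{8}$$

**Cost of the MOSS runs.** We claim that
$$\min_{x\in F_j}\Delta(x)\le\Delta(x_j^*)+2\tau_j+Y_j.$$
This is clear if $w_j\in F_j$. Otherwise $|F_j|=D$, and each $x\in F_j$ has $\hat f_j(x)\ge\hat f_j(x_j^*)$. Then $f(x_j^*)-f(x)\le2\tau_j+Z_j(x_j^*)+Z_j(x)$, and averaging over $F_j$ proves the claim.

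By (7) and (8), $\mathbb E\min_{F_j}\Delta\le18\tau_j$. The last run therefore costs at most $18T\tau_0+39\sigma\sqrt{DT}+2BD$. For $j\ge1$, the MOSS guarantee gives
$$\mathbb E(f^*-\bar f_j)\le57\tau_j+2B/n_j.\tag{9}$$
The regret of that run is $Dn_j(f^*-\bar f_j)$. Use $n_j\le1+\sigma^2/\epsilon_j^2$, bounding the gap by $2B$ in the first term and by (9) in the second. By (6), the expected cost is at most $C(4^{-j}T\tau_j+BD)$.

**Cost of the designs.** Let $j\ge1$. Every $x\in A_{j-1}\setminus\{z_j\}$ passed the threshold, so
$$\Delta(x)\le f^*-\bar f_j+4\tau_j+Z_j'+Z_j(x).$$
The set $S_{j-1}$ consists of at most $3D$ distinct points. However it depends on the data,
$$\sum_{x\in S_{j-1}}\Delta(x)\le\Delta(z_j)+3D(f^*-\bar f_j+4\tau_j+Y_j).$$
By (7) and (9), this sum has expectation at most $CD(\tau_j+B/n_j)$. It is also always at most $6BD$. Each point is queried $n_{j-1}\le1+4\sigma^2/\epsilon_j^2$ times, so the design of phase $j-1$ costs at most $C(4^{-j}T\tau_j+BD)$.

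The first design costs at most $6BDn_J$. This is at most $C(4^{-J}T\tau_J+BD)$ because $B<2\epsilon_J$.

**Summation.** By (6), the total expected regret is at most $C(T\tau_0+BD(J+1))$. We have
$$T\tau_0\le C\sigma\sqrt{d\ln(2d)\,TD},\qquad4^{J+1}\le u_T/D,\qquad D\le2D_T.$$
This proves the upper bound. If $B\le\sigma$, the additive term is absorbed, since
$$BD_T\ln(u_T/D_T)\le B\sqrt{u_TD_T}\le\sigma\sqrt{TD_T}.\qquad∎$$

### B.2 Lower Bound

Fix an algorithm, and let $\mathbb P_0$ be the law of the interaction when $f=0$. Let $\nu_t$ and $\hat\nu$ be the laws of $x_t$ and $\hat x_T$ under $\mathbb P_0$. The measure
$$\nu=\frac{B^2}{\sigma^2}\Big(\sum_{t\le T}\nu_t+T\hat\nu\Big)$$
has mass $2u_T$. Put $\Sigma=(I+M_\nu)^{-1}$, and let $z\in\mathcal X$ attain $\rho^2=\max_x\langle\phi(x),\Sigma\phi(x)\rangle$. For any $\mu$ of mass at most $u_T$,
$$\operatorname{tr}M_\mu(I+M_\mu)^{-1}\le\operatorname{tr}M_{\mu+\nu}(I+M_{\mu+\nu})^{-1}\le\operatorname{tr}M_{\mu+\nu}\Sigma\le3u_T\rho^2.$$
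Hence $\rho^2\ge D_T/(3u_T)$.

Let $a=\Sigma\phi(z)/\rho$ and $g=\langle a,\phi\rangle$. Then $g(z)=\rho$ and $\|a\|^2+\int g^2d\nu=1$. Thus $f=Bg$ is admissible, and
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_f)\le\frac12,\qquad\mathbb P_0\big(g(\hat x_T)\ge\rho/2\big)\le\frac4{u_T\rho^2}\le\frac{12}{D_T}\le\frac14.$$
By Pinsker's inequality, $\mathbb P_f(g(\hat x_T)<\rho/2)\ge1/4$. The expected simple regret under $f$ is therefore at least $B\rho/8\ge\frac{\sigma}{14}\sqrt{D_T/T}$. ∎

## C. Proofs of Theorems 5.1 and 3.2

Let $R=\max_{x\in\mathcal X}\|x\|$.

**Lemma C.1 (Polynomial spaces and $N$).**

*(a) We have $N\big(R^{2n+2}/(n+1)!\big)\le h(n)$. In particular, $N(1/T)\le h(\lceil2\Lambda_T\rceil)$ for large $T$.*

*(b) Let $W$ be a space of polynomials of degree at most $n$ on which $|p|_1\le M\|p\|_{\mathcal X}$. Then $N(v)\ge\dim W$ whenever $v<(e^{R^2}M^2n!)^{-1}$. If $n\le\Lambda_T$ and $M\le e^{O(\Lambda_T)}$, this condition holds for $v=1/T$ and all large $T$.*

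*Proof.* (a) The truncations of the vectors $\phi(x)$ to $|\alpha|\le n$ span a space of dimension $h(n)$. The squared truncation error is
$$e^{-\|x\|^2}\sum_{i>n}\frac{\|x\|^{2i}}{i!}\le\frac{R^{2n+2}}{(n+1)!}.$$
The second claim follows from $\ln(\lceil2\Lambda_T\rceil!)\sim2\ln T$.

(b) We have $e^{-\|x\|^2/2}p(x)=\langle a_p,\phi(x)\rangle$, where $a_p$ is linear in $p$ and $\|a_p\|\le\sqrt{n!}\,|p|_1$. Suppose that $V$ attains $N(v)$ and $\dim V<\dim W$. Then $a_p\perp V$ for some nonzero $p\in W$, and
$$\|p\|_{\mathcal X}\le e^{R^2/2}\sqrt{v\,n!}\,|p|_1<|p|_1/M,$$
a contradiction. The last claim follows from $\ln n!\le\Lambda_T\ln\Lambda_T=\ln T-\Lambda_T\ln\ln\ln T$. ∎

**Proof of Theorem 5.1.** Lemma C.1(a) gives $N(1/T)=O(\Lambda_T^d)$. The feature vectors of distinct points are linearly independent, so $N(v)\to\infty$ as $v\to0$.

Lemma 4.1 with $s=3$ gives $N(v^2)\le2\cdot3^{d+1}N(v)$ for small $v$. By monotonicity, for each fixed $c>0$,
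$$N(T^{-1/2})\asymp N(c/T)\asymp N(1/T).\tag{10}$$

By (2), $\mathcal D(u)\le N(1/u)+1$, which is polylogarithmic in $u$. For large $u$, Lemma 4.2 then gives
$$N(u^{-1/2})\le N(8\mathcal D(u)/u)\le3\mathcal D(u).$$
With (10), this shows that $\mathcal D(u)\asymp N(1/u)$ and $D_T\asymp N(1/T)$.

For the information gain, use the identity $\ln\det(I+M)=\int_0^1\operatorname{tr}\big(cM(I+cM)^{-1}\big)\,dc/c$. By (1), for $T\ge\lambda^2$,
$$2\gamma_T\le\int_0^{T/\lambda^2}\mathcal D(u)\frac{du}u\le1+\mathcal D(T/\lambda^2)\ln(T/\lambda^2).$$

Conversely, let $n=N(T^{-1/2})$. By the definition of $N$, we can choose $n$ points in turn so that each feature vector has squared distance greater than $T^{-1/2}$ from the span of its predecessors. Their kernel matrix has determinant at least $T^{-n/2}$. Using each point at least $\lfloor T/n\rfloor$ times gives
$$2\gamma_T\ge n\ln\big(\lambda^{-2}\lfloor T/n\rfloor T^{-1/2}\big)=\Omega(n\ln T).$$
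Equation (10) completes the proof. ∎

**Proof of Theorem 3.2.** By Theorem 5.1, $D_T\ge48$ for large $T$, and the additive term in Theorem 3.1 is polylogarithmic. Hence
$$R_T^*\asymp Tr_T^*\asymp\sqrt{TN(1/T)}\asymp\sqrt{T\gamma_T/\ln T}.\tag{11}$$
∎

## D. Proofs of Theorems 3.3 and 3.4

By (11), it suffices to estimate $N(1/T)$. For a finite domain, the upper bound in Theorem 3.4(c) follows directly from MOSS.

### D.1 Proof of Theorem 3.3

We show that, for every integer $r\ge1$,
$$\liminf_{T\to\infty}\frac{N(1/T)}{\Lambda_T^m}\ge\frac{h(r)}{m!\,(3r)^m}.\tag{12}$$

This implies the theorem. In the algebraic case $h(n)=O(n^m)$, so Lemma C.1(a) and (12) give $N(1/T)\asymp\Lambda_T^m$. Otherwise $h(r)=\Omega(r^{m+1})$, and the right side of (12) is unbounded in $r$.

To prove (12), we place a separate space of $m$-variable polynomials on each of $h(r)$ small patches of the manifold.

Fix $r$ and write $h=h(r)$. The manifold is dense in $\mathcal X$, so it contains points $x_1,\dots,x_h$ for which there are polynomials $\ell_i$ of degree at most $r$ with $\ell_i(x_l)=\mathbf 1\{i=l\}$. Let $\pi_i(x)\in\mathbb R^m$ be the orthogonal projection of $x-x_i$ onto the tangent space at $x_i$, in orthonormal coordinates.

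By the inverse function theorem, for small $\rho>0$ every $w\in[-1,1]^m$ equals $\pi_i(x)/\rho$ for some $x\in\mathcal X$ with $\|x-x_i\|=O(\rho)$, uniformly in $w$ and $i$.

For $n\ge1$ and polynomials $p_1,\dots,p_h$ of degree at most $n$ in $m$ variables, set
$$F(x)=\sum_{l=1}^h\ell_l(x)^{2n}\,p_l\big(\pi_l(x)/\rho\big).$$
Normalize so that $\max_l\|p_l\|_{[-1,1]^m}=1$. Choose $i$ and $w$ with $|p_i(w)|=1$, and take the corresponding point $x$ near $x_i$.

For small $\rho$ we have $|\ell_i(x)|\ge1/2$. For $l\ne i$, we have $|\ell_l(x)|\le C\rho$, and (3) on the cube gives $|p_l(\pi_l(x)/\rho)|\le(C/\rho)^n$. Here $C$ is independent of $n$ and $\rho$. Fix $\rho$ so small that also $C^3\rho\le1/(8h)$. Then, for all $n\ge1$,
$$\|F\|_{\mathcal X}\ge4^{-n}-h(C^3\rho)^n\ge4^{-n}/2.$$

In particular, the map $(p_l)\mapsto F$ is injective, and its image has dimension $h\binom{n+m}m$. Moreover, $\deg F\le3rn$ and $|F|_1\le C_1^n$, with $C_1$ independent of $n$. Lemma C.1(b) with $n=\lfloor\Lambda_T/(3r)\rfloor$ gives (12). ∎

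### D.2 Proof of Theorem 3.4(a)

The upper bound is part of Theorem 5.1. For the lower bound, (3) lets us apply Lemma C.1(b) to the space of all polynomials of degree at most $\lfloor\Lambda_T\rfloor$. ∎

### D.3 Proof of Theorem 3.4(b)

Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. Put $\omega_j=2^{j^2}$ and $a_j=2^{-j^3}$. Here $e_j$ denotes the standard basis vector of $\mathbb R^d$ with index $j$ modulo $d$.

**A non-pluripolar smooth curve.** Let $\Gamma_0:[-1,1]\to\mathbb R^d$ be a polynomial curve, and choose $j_0\ge1$ with $\deg\Gamma_0\le\omega_{j_0-1}$. For $j\ge j_0$, define
$$\Gamma_j=\Gamma_0+\sum_{j_0\le l<j}a_l\mathsf T_{\omega_l}e_l,\qquad\Gamma=\lim_j\Gamma_j.$$
Markov's inequality gives $\|\mathsf T_n^{(r)}\|_{[-1,1]}\le n^{2r}$. Thus $\Gamma$ is $C^\infty$, and it tends to $\Gamma_0$ in every $C^r$ norm as $j_0\to\infty$. Consider the tubes
$$U_j=\Big\{\Gamma_j(t)+\sum_{l=j}^{j+d-1}a_lw_le_l:\ t,w_l\in[-1,1]\Big\}.$$

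Let $p$ have degree $n$, and fix $w_j,\dots,w_{j+d-1}$. Evaluating $p$ at the displayed point gives a polynomial $q(t)$ of degree at most $n\omega_{j-1}$.

Let $I\subset[-1,1]$ be a closed interval of length $b=a_{j+d}/a_j$ containing $w_j$, and let $E=\mathsf T_{\omega_j}^{-1}(I)\subset[-1,1]$. For $t\in E$ we have $|a_jw_j-a_j\mathsf T_{\omega_j}(t)|\le a_{j+d}$. Since $e_{j+d}=e_j$, the displayed point then lies in $U_{j+1}$. Hence $\|q\|_E\le\|p\|_{U_{j+1}}$.

On $[-1,1]$, the Green function of $I$ is at most $\ln(8/b)$, so that of $E$ is at most $\ln(8/b)/\omega_j$. The Bernstein–Walsh inequality now gives
$$\|p\|_{U_j}\le\exp\Big(n\,2^{1-2j}\ln\frac{8a_j}{a_{j+d}}\Big)\|p\|_{U_{j+1}}.$$
The coefficients of $n$ are summable in $j$, and $U_j$ tends to the image of $\Gamma$ in Hausdorff distance. Therefore $\|p\|_{U_{j_0}}\le C^n\|p\|_{\Gamma([-1,1])}$. Since $U_{j_0}$ contains a cube, the image of $\Gamma$ satisfies (3).

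**Deforming the manifold.** Let $\Gamma_*:[-1,1]\to\mathcal M$ be a coordinate segment in an interior chart. Approximate it in $C^r$ by a polynomial curve $\Gamma_0$, and take $j_0$ large. Then $\Gamma-\Gamma_*$ is as small as we wish in $C^r$.

Seeley's (1964) extension operator is linear, preserves smoothness, and is bounded in each $C^r$ norm. Together with a fixed cutoff in the chart, it extends $\Gamma-\Gamma_*$ to a $C^r$-small smooth map $\mathcal M\to\mathbb R^d$. Add this map to the inclusion. The result is an embedding, because embeddings of a compact manifold form a $C^1$-open set. Its image contains that of $\Gamma$, so part (a) applies. ∎

### D.4 Proof of Theorem 3.4(c)

**Upper bound.** Cover $\mathcal X$ by finitely many sets $\chi([-1,1]^m)$, where each $\chi$ is a rescaled analytic chart that extends to a bounded holomorphic map on the polydisc of radius $3$. Reading $\|x\|^2$ as $\sum_ix_i^2$, the map $\phi\circ\chi$ is also bounded and holomorphic there.

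By Cauchy's estimates, its Taylor polynomial of degree $n$ has error $O(2^{-n})$ on $[-1,1]^m$. That polynomial takes values in a subspace of dimension at most $\binom{n+m}m$. Hence $N(1/T)=O((\ln T)^m)$.

**An arc attaining the bound.** Let $\mathcal X$ be the graph over $[-1,1]$ of
$$\sum_{i\ge1}e^{-\omega_i}\mathsf T_{\omega_i},\qquad\omega_i=2^{i^2}.$$
The series converges uniformly on a complex neighborhood of $[-1,1]$, so the arc is real-analytic.

For large $L$, choose $j$ with $\omega_j\le\sqrt L<\omega_{j+1}$, and write $\omega=\omega_j$. Put
$$P(x_1,x_2)=e^{\omega}\Big(x_2-\sum_{i<j}e^{-\omega_i}\mathsf T_{\omega_i}(x_1)\Big).$$
This polynomial has degree $2^{1-2j}\omega$. Since $|\mathsf T_n|_1\le3^n$, it satisfies $|P|_1\le e^{2\omega}$. On $\mathcal X$,
$$|P-\mathsf T_\omega(x_1)|\le2e^{\omega-\omega_{j+1}}\le e^{-\sqrt L/2}.$$

Consider the polynomials
$$F=\sum_{0\le a<\omega/2}\ \sum_{1\le b\le L/\omega}c_{ab}\,\mathsf T_a(x_1)\,\mathsf T_b(P).$$
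There are between $L/4$ and $L$ coefficients $c_{ab}$. For $b\le L$ and large $L$, we have $|\mathsf T_b'|\le2L^2$ within distance $e^{-\sqrt L/2}$ of $[-1,1]$. On $\mathcal X$, each product $\mathsf T_a(x_1)\mathsf T_b(P)$ is therefore within $2L^2e^{-\sqrt L/2}$ of
$$\mathsf T_a\mathsf T_{b\omega}=\tfrac12\big(\mathsf T_{b\omega+a}+\mathsf T_{b\omega-a}\big),$$
evaluated at $x_1$.

Distinct pairs $(a,b)$ give disjoint sets of indices $b\omega\pm a$. These functions are thus orthogonal under the arcsine probability measure, and each has norm at least $1/2$. For large $L$, it follows that
$$\|F\|_{\mathcal X}\ge\tfrac12\|c\|_2-2L^2e^{-\sqrt L/2}\|c\|_1\ge\frac{\|c\|_1}{4\sqrt L}.$$

On the other hand, $|F|_1\le e^{O(L)}\|c\|_1$. The degree $n$ of $F$ is at most $\sqrt L+2^{1-2j}L$. Since $\ln L\le2(j+1)^2$, we have $\ln n!=o(L)$.

Lemma C.1(b) gives $N(e^{-CL})\ge L/4$ for a constant $C$ and all large $L$. Hence $N(1/T)\asymp\ln T$. ∎
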